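# UNIVERSALITY AND WORST-CASE COMPLEXITY OF THE SELF-DUAL EMBEDDING FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The self-dual embedding reports the status of a semidefinite program through two scalars $\tau$ and $\kappa$. Luo, Sturm and Zhang described their limits as the residual $y$ tends to zero. We study what happens before the limit. Our results concern weakly centered points, those with $\tau\kappa\ge\omega y$, under explicit bounds on $\omega$ and on the eigenvalues of the starting matrices.

We first show that the embedding is computationally universal. For every Boolean circuit $f$ there is a semidefinite program of comparable size, with bounded integer data and blocks of order at most two, that has the following property. In the $j$-th of exponentially many ranges of $y$, every weakly centered point passes the usual optimality test and has objective value close to $f(j)$. The verdicts "feasible" and "infeasible" can be programmed in the same way. Hence it is NP-hard to predict whether $\kappa/\tau$ will ever be large on the central path.

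We then determine the worst-case number of weakly centered line searches needed for $\kappa/\tau$ to reveal the feasibility of a matrix inequality of order $n$ with bounded integer data. From the standard starting point, this number is $2^{\Theta(n^2)}$. The lower bound also holds for curved steps of degree up to $2^{cn}$, for a constant $c>0$.

**KEY WORDS.** semidefinite programming, self-dual embedding, interior point method, iteration complexity, universality.

## 1 Introduction

The self-dual embedding allows an interior point method to start without any knowledge of the problem's feasibility. It was introduced for linear programming by Ye, Todd and Mizuno [21], and extended to conic and semidefinite programming by Luo, Sturm and Zhang [9] and by de Klerk, Roos and Terlaky [8], among others. The method drives a residual $y$ to zero and reads the answer from two scalars $\tau$ and $\kappa$.

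The analysis in [9] requires only *weak centrality*, that is, $\tau\kappa\ge\omega y$ for a constant $\omega>0$. Under this condition, $\tau$ stays away from zero exactly when there is a complementary solution, and $\kappa$ stays away from zero exactly when the problem is strongly infeasible. In the remaining cases the limit superior of $\kappa/\tau$ serves as a partial indicator. These are statements about limits. For linear programming they have a finite counterpart, namely termination in $O(\sqrt nL)$ iterations [21]. For semidefinite programming, we ask how many iterations may pass before the indicator can be trusted, and what it can do in the meantime.

Nesterov, Todd and Ye [13] and Freund [7] analyze the embedding in terms of solution sizes and related measures. Khachiyan's example has solutions that are doubly exponential in the matrix order $n$, see Pataki and Touzov [14]. The general algebraic bounds have $n^2$ in the exponent [4, 15]. However, a large solution does not by itself force many iterations, because a long or curved step may reduce $y$ superlinearly [10, 16].

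The closest lower bounds for long steps are those of Allamigeon, Benchimol, Gaubert and Joswig [1] and of Allamigeon, Gaubert and Vandame [3]. They concern polygonal curves near the feasible central path of a linear program with exponentially long coefficients. They exclude strongly polynomial bounds, but not polynomial ones. On the numerical side, Waki, Nakata and Muramatsu [20] observed that the value reported for a semidefinite program can depend on the working precision.

We prove three results, under explicit bounds on $\omega$ and on the starting point.

- **Universality (Theorem 1).** The verdict of the embedding, as a function of the precision reached, can be any function computed by a Boolean circuit. The same is true of the reported optimal value. The programs have bounded integer data and blocks of order at most two, and their true status can be chosen independently of the circuit. The theorem also holds for linear programs whose coefficients are powers of two with binary encoded exponents.
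- **Oscillation and hardness (Corollaries 1 and 2).** The verdict can change $2^{\Omega(n)}$ times. Hence exponentially many steps are needed whenever each step changes the sign of $\tau-\kappa$ only polynomially often. It is also NP-hard to predict whether $\kappa/\tau$ ever becomes large on the central path. This is an analogue of the theorem of Disser and Skutella [6] for the simplex method.
- **Iteration complexity (Theorems 2 and 3).** For bounded integer data, the worst-case number of weakly centered line searches needed to reveal feasibility is $2^{\Theta(n^2)}$. The lower bound persists for algebraic arcs of degree up to $2^{cn}$.

Only the pair $(\tau,\kappa)$ has to be centered. The results are therefore independent of the barrier, weights and search directions used for the matrix variables. They do not show that semidefinite feasibility is hard. Nor do they conflict with polynomial bounds for approximate solutions, since our instances are extremely close to ill-posed.

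Several ingredients have earlier sources. The profile in Section 2 is a version of the max central path of [2], and Lemma 1 is an approximate Farkas argument in the spirit of [19]. The folding recursion in Theorem 1 is essentially that of [1]. Tarasov and Vyalyi [18] used a semidefinite program and its dual to bound a computed number from both sides. The arrangement of products in Lemma 3 resembles Strassen's degeneration of matrix multiplication [17]. Monteiro and Wright [11] showed that a degenerate pair of variables slows down Newton steps.

Section 2 relates the embedding to a scalar function of the data. Section 3 constructs matrix inequalities for which this function is prescribed. The main theorems are proved in Section 4, and Section 5 lists what remains open.

**Notation.** Logarithms are to base 2. We write $X\bullet Y=\operatorname{tr}X^{\mathrm T}Y$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. A list of matrix inequalities is identified with one block diagonal inequality, whose order is the sum of the block orders.

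## 2 Terminology and Preliminaries

Consider the pair of semidefinite programs

$$\inf\Big\{c^{\mathrm T}x \;\Big|\; A_0+\sum_{i=1}^m x_iA_i\succeq0\Big\},\qquad \sup\{-A_0\bullet S\mid A_i\bullet S=c_i\ (i\ge1),\ S\succeq0\}.$$

Choose starting matrices with

$$\Gamma^{-1}I\preceq X^0,S^0\preceq\Gamma I,\qquad \Gamma\ge1 .$$

The self-dual embedding minimizes $y$ subject to $X,S\succeq0$, $\ \tau,\kappa,y\ge0$ and

$$X-yX^0=(\tau-y)A_0+\sum_i x_iA_i,\tag{1}$$

$$A_i\bullet(S-yS^0)=(\tau-y)c_i\qquad(i=1,\dots,m),\tag{2}$$

$$\kappa-y=-c^{\mathrm T}x-A_0\bullet(S-yS^0),\tag{3}$$

$$S^0\bullet X+X^0\bullet S+\tau+\kappa+y\le(1+y)(X^0\bullet S^0+2).\tag{4}$$

Its initial point is $x=0$, $X=X^0$, $S=S^0$, $\tau=\kappa=y=1$. For $X^0=S^0$ this is problem (SD2) of [9] in coordinates, and $\tau,\kappa,y$ are called $x_0,s_0,y_0$ there.

The *standard start* is $X^0=S^0=I$. Its central path has, for each $y\in(0,1]$, a point with $XS=yI$ and $\tau\kappa=y$.

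By (1)–(3), the constraint violations and the duality gap of $(x,X,S)/\tau$ are fixed linear functions of $y/\tau$ and $\kappa/\tau$. The usual optimality test therefore asks that $\max(y,\kappa)/\tau$ be small. A large value of $\kappa/\tau$ is read as infeasibility.

**Definition 1** *Fix $\omega\in(0,1]$. A feasible point of the embedding is* weakly centered *if $0<y\le1$ and $\tau\kappa\ge\omega y$. A* trajectory *is a continuous curve of weakly centered points that begins at the initial point and is divided into finitely many consecutive arcs, called* steps.

**Definition 2** *A step has* degree at most $D$ *if $(y,\kappa)$ satisfies a nonzero polynomial equation of degree at most $D$ along it. It has* at most $T$ alternations *if $\tau-\kappa$ changes sign at most $T$ times along it.*

A line search has degree one and at most one alternation. A polynomial arc of degree $D$, in any parameter, has degree at most $D$ and at most $D$ alternations. By Descartes' rule, a step also has at most $T$ alternations if $\tau-\kappa$ is a combination of $T+1$ powers $t^\alpha$ of a positive parameter, with arbitrary real exponents.

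Our examples come from pencils of order $n$,

$$\mathcal A(\sigma,x):=\sigma A_0+\sum_i x_iA_i .$$

Each pencil defines a feasibility problem (with $c=0$) and an optimization problem:

$$(F)\quad \mathcal A(1,x)\succeq0,\qquad\qquad (O)\quad \max\{\sigma\mid \mathcal A(\sigma,x)\succeq0,\ \sigma\le1\}.$$

Problem (F) is *strongly feasible* if $\mathcal A(1,x)\succ0$ for some $x$. It is *strongly infeasible* if $\mathcal A(1,x)\succeq-tI$ has no solution for some $t>0$. By [9, Lemma 6], strong infeasibility is equivalent to the existence of $\bar S\succeq0$ with

$$A_0\bullet\bar S=-1,\qquad A_i\bullet\bar S=0\quad(i\ge1).\tag{5}$$

In both cases (O) has a complementary solution. Its optimal value is 1 in the first case and 0 in the second.

**Definition 3** *The* profile *of the pencil is*

$$\varphi(y):=\max\{\sigma\in[0,1]\mid -yI\preceq\mathcal A(\sigma,x)\preceq I\text{ for some }x\},\qquad 0<y\le1.$$

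The profile is positive and nondecreasing. It controls the embeddings of both (F) and (O). Put

$$B:=18(n+1)\Gamma^3 .$$

**Lemma 1** *Let $0<y\le1$ and $\varphi=\varphi(y)$. Every feasible point of the embedding of (F) satisfies*

$$\tau\le B\max(\varphi,y),\qquad \kappa\le By/\varphi .$$

*Every feasible point of the embedding of (O) satisfies*

$$\max(|\sigma|,\kappa)\le B\max(\varphi,y),\qquad \max(|\tau-\sigma|,\kappa)\le By/\varphi .$$

**Proof:** Let $\beta=B/3$. In both embeddings, (4) gives $\operatorname{tr}X+\operatorname{tr}S+\tau+\kappa\le\beta$.

For (F), write $\sigma=\tau-y$. For (O), equation (1) reads

$$X-yX^0=\operatorname{diag}\big(\mathcal A(\sigma,x),\ \tau-y-\sigma\big).$$

In either case $-\Gamma yI\preceq\mathcal A(\sigma,x)\preceq\beta I$ and $\sigma\le2\beta$. If $\sigma\ge0$, then $(\sigma,x)/(2\beta)$ satisfies the constraints in Definition 3. Hence

$$\sigma\le2\beta\varphi.\tag{6}$$

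Let $S_1,S_1^0$ be the leading $n\times n$ blocks of $S,S^0$, and put $\lambda=-A_0\bullet(S_1-yS_1^0)$. Let $G=\mathcal A(\varphi,\bar x)$ attain the maximum in Definition 3. By (2), $A_i\bullet(S_1-yS_1^0)=0$ for $i\ge1$, so

$$\varphi\lambda=-G\bullet S_1+y\,G\bullet S_1^0\le y\operatorname{tr}S_1+y\operatorname{tr}S^0_1\le2\beta y.\tag{7}$$

For (F) we have $\tau=\sigma+y$ and $\kappa=\lambda+y$, and the claim follows.

For (O), let $b\ge-\Gamma y$ be the last diagonal entry of $S-yS^0$. Equations (2) and (3) give $\lambda=\tau-y-b$ and $\kappa=y+\sigma-b$. Hence also $\kappa=y+\lambda-(\tau-y-\sigma)$. Since $\tau-y-\sigma\ge-\Gamma y$, we obtain

$$0\le\kappa\le\min(\sigma,\lambda)+2\Gamma y,\qquad -\Gamma y\le\tau-\sigma\le\lambda+2y .$$

Now use (6), (7), $2\Gamma\le\beta$ and $\varphi\le1$. □

**Lemma 2** *Consider a weakly centered point. Suppose that $u/K\le\varphi(y)\le Ku$, where $K\ge1$ and $u=2^h\sqrt y\ge y$. Put $H:=(BK)^2/\omega$. For the embedding of (F),*

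$$H^{-1}4^{-h}\le\frac\kappa\tau\le H4^{-h},\qquad H^{-1}\frac yu\le\kappa\le H\frac yu.\tag{8}$$

*For the embedding of (O),*

$$\frac y\tau\le H\sqrt y,\qquad \frac\kappa\tau\le H4^{-|h|},\qquad \Big|\frac\sigma\tau\Big|\le H4^{h},\qquad\Big|1-\frac\sigma\tau\Big|\le H4^{-h}.\tag{9}$$

**Proof:** The two bounds in Lemma 1 are at most $BK2^h\sqrt y$ and $BK2^{-h}\sqrt y$, respectively. The upper estimates follow from these and $1/\tau\le\kappa/(\omega y)$. The lower estimates follow from $\kappa\ge\omega y/\tau$. □

## 3 Matrix Inequalities with a Prescribed Profile

By Lemma 2, it suffices to control the profile. We first show how a pencil with small coefficients can multiply a variable by a very small constant, in a way that is stable under the perturbation $yI$. We then use such pencils as components of a circuit.

### 3.1 Self-dual gadgets

**Definition 4** *Let $0<\delta<1$. A* $\delta$-gadget *of order $\nu$ consists of a symmetric $\nu\times\nu$ matrix $G(w,\xi)$ and two scalars $z^+(w,\xi)$, $z^-(w,\xi)$. All three are linear in a scalar $w$ and a vector $\xi$, and they satisfy:*

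- *(G1) If $y\ge0$ and $G(w,\xi)\succeq-yI$, then $z^\pm(w,\xi)\le\pm\delta w+6\nu y$.*
- *(G2) For some $\xi^*$ we have $0\preceq G(1,\xi^*)\preceq2I$ and $z^\pm(1,\xi^*)=\pm\delta$.*
- *(G3) For some $\xi$ we have $G(1,\xi)\succ0$.*

The *trivial gadget* has $\nu=0$ and $z^\pm=\pm\delta w$. It uses $\delta$ itself as a coefficient. The next lemma avoids this.

**Lemma 3** *The following gadgets exist, with coefficients that are multiples of $1/16$ of absolute value at most 3:*

1. *for $q\ge1$, a gadget of order $4q$ with blocks of order two and $\log(1/\delta)=2^{q+2}$;*
2. *for $k\ge2$, a gadget of order $6k$ with $\log(1/\delta)\ge2^{k(k-1)/2}$.*

**Proof:** In each case we first construct a matrix $Y_0$, a linear map $\mathcal L$ on a space of symmetric matrices, and a matrix $Z^*$ such that

$$\|\mathcal L(Z)\|_F\le\|Z\|_F,\qquad Z^*=Y^{*\mathrm T}Y^*,\qquad \|Y^*\|_F\le\tfrac18,\qquad\text{where }Y^*:=Y_0+\mathcal L(Z^*).\tag{10}$$

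One entry $\zeta(Z^*)$ of $Z^*$ will be $\delta$.

*Case 1.* All matrices are diagonal of order $q$. Take

$$Y_0=\operatorname{diag}(\tfrac1{16},0,\dots,0),\qquad \mathcal L(Z)=\operatorname{diag}(0,Z_{11},\dots,Z_{q-1,q-1}).$$

Then (10) holds with $Z^*_{ii}=16^{-2^i}$. Let $\zeta(Z)=Z_{qq}$.

*Case 2.* List the $r=k(k-1)/2$ pairs $\{i,j\}\subseteq\{1,\dots,k\}$ as $e_1,\dots,e_r$, in order of nondecreasing length $|i-j|$. For $t\in\mathbb R^r$, write $t_{ij}=t_p$ if $\{i,j\}=e_p$, and $t_{ij}=0$ for all other integers $i,j$.

Let $M(t)$ be the $2k\times k$ matrix with entries $M(t)_{a,i}=t_{i,a-i}$. Each $t_p$ occurs in it exactly twice. If $e_p=\{i,j\}$ with $i<j$, then

$$F_p(t):=\big(M(t)^{\mathrm T}M(t)\big)_{ij}=t_p^2+\sum_{d\ne0}t_{i,j+d}\,t_{j,i+d}.\tag{11}$$

Every nonzero product in the sum has a factor whose pair is longer than $e_p$, and so has index greater than $p$. This is the first factor if $d>0$ and the second if $d<0$. Each coordinate of $t$ occurs at most twice as the remaining factor.

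Let $b_1=1/16$ and $b_{p+1}=2b_p^2$. Then $2b_p=8^{-2^{p-1}}$ and $\sum_p b_p\le1/8$. On the box $\prod_p[0,b_p]$, identity (11) gives

$$t_p^2\le F_p(t)\le b_p^2+\tfrac14b_{p+1}\le b_{p+1}.$$

By Brouwer's theorem, the map $t\mapsto(\frac1{16},F_1(t),\dots,F_{r-1}(t))$ has a fixed point $t^*$ in the box. Since $t^*_{p+1}\ge(t_p^*)^2>0$, the number $\delta:=F_r(t^*)$ satisfies $0<\delta\le8^{-2^r}$. Take

$$Y_0=M(\tfrac1{16},0,\dots,0),\qquad\mathcal L(Z)=M(0,Z_{e_1},\dots,Z_{e_{r-1}}),\qquad Z^*=M(t^*)^{\mathrm T}M(t^*),$$

and $\zeta(Z)=Z_{e_r}$. Then $Y^*=M(t^*)$ and $\|Y^*\|_F^2\le2\sum_p b_p^2\le1/64$, so (10) holds.

*The gadget.* We combine the problem $\min\{\operatorname{tr}Z\mid Z\succeq Y^{\mathrm T}Y,\ Y=Y_0+\mathcal L(Z)\}$ with its dual, in homogeneous form. Let $\xi=(Z,U,V)$, where $Z$ and $U$ are symmetric and $V$ has the shape of $Y_0$. In Case 1 all three are diagonal. Put $Y=wY_0+\mathcal L(Z)$, let $\mathcal L^*$ be the adjoint of $\mathcal L$, and define

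$$G_P=\begin{bmatrix}wI&Y\\Y^{\mathrm T}&Z\end{bmatrix},\qquad G_D=\begin{bmatrix}U&-V\\-V^{\mathrm T}&wI+2\mathcal L^*(V)\end{bmatrix},$$

$$G=\operatorname{diag}(G_P,G_D),\qquad g=\operatorname{tr}U+\operatorname{tr}Z-2Y_0\bullet V,\qquad z^\pm=\pm\zeta(Z)-2g .$$

The orders and coefficients are as claimed. In Case 1 the matrix $G$ splits into blocks of order two after a permutation. Direct expansion gives the identity

$$G_P\bullet G_D=wg.\tag{12}$$

For (G3), take $Z=I/4$, $U=I$ and $V=0$. Then $G_D=I$. In both cases $\|Y\|_2<1/2$, so $G_P\succ0$.

For (G2), note that $R\mapsto I+2\mathcal L^*(Y^*R)$ is a contraction in the Frobenius norm. Its fixed point $R$ satisfies $\|R-I\|_F\le\frac14\|R\|_2$, and hence $\frac23I\preceq R\preceq\frac43I$. Take $w=1$, $Z=Z^*$, $V=Y^*R$ and $U=Y^*RY^{*\mathrm T}$. The two blocks become

$$G_P^*=\begin{bmatrix}I&Y^*\end{bmatrix}^{\mathrm T}\begin{bmatrix}I&Y^*\end{bmatrix},\qquad G_D^*=PRP^{\mathrm T},\qquad\text{where } P:=\begin{bmatrix}-Y^*\\I\end{bmatrix}.$$

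Both lie between $0$ and $2I$, and their product is zero. By (12), $g=0$ at this point, so $z^\pm=\pm\delta$.

For (G1), let $G(w,\xi)\succeq-yI$. Polarizing (12) against the point just constructed gives $g=G_P\bullet G_D^*+G_P^*\bullet G_D$. Since $\operatorname{tr}G_P^*\le\nu$, this yields

$$G_P\bullet G_D^*\le g+\nu y.$$

Put $\Delta=Z-wZ^*$, so that $Y=wY^*+\mathcal L(\Delta)$. Then

$$E:=P^{\mathrm T}G_PP=\Delta-Y^{*\mathrm T}\mathcal L(\Delta)-\mathcal L(\Delta)^{\mathrm T}Y^*,$$

and (10) gives $\|\Delta\|_F\le\frac43\|E\|_F$. The matrix $E$ has order at most $\nu/2$, and $E+2yI\succeq0$. Therefore

$$\|E\|_F\le\operatorname{tr}(E+2yI)+\nu y\le\tfrac32R\bullet(E+2yI)+\nu y\le\tfrac32\,G_P\bullet G_D^*+3\nu y .$$

Combining these estimates gives $|\zeta(Z)-\delta w|\le\|\Delta\|_F\le2g+6\nu y$, which is (G1). □

### 3.2 Realization of max-min schemes

**Definition 5** *A* scheme *is a list of functions $h_1,\dots,h_N$ of a real variable $\ell$, with $h_1=\ell$ and $h_2=-\ell$. Each later $h_j$ is obtained from earlier functions by one of the gates*

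$$\max(h_a,h_b),\qquad\min(h_a,h_b),\qquad\tfrac12(h_a+h_b),\qquad h_a-\gamma,\qquad h_a+\gamma,$$

*where $\gamma>0$ is a constant attached to the gate. The scheme is* admissible *at $\ell$ if $|h_j(\ell)|\le\ell$ for all $j$.*

To turn a scheme into a pencil, choose a $2^{-\gamma}$-gadget for each shift gate. Choose also one $\delta_0$-gadget $(G_0,z_0^\pm)$. Each gadget has its own variables $\xi$. Introduce scalars $v_1,\dots,v_N$ and the following constraints.

| function | constraints |
|---|---|
| every $h_j$ | $v_j\ge0$ |
| $h_2$ | $G_0(\sigma,\xi)\succeq0,\quad z_0^\pm(\sigma,\xi)-v_2\ge0$ |
| $h_j=\max(h_a,h_b)$ | $v_a+v_b-v_j\ge0$ |
| $h_j=\min(h_a,h_b)$ | $v_a-v_j\ge0,\quad v_b-v_j\ge0$ |
| $h_j=\frac12(h_a+h_b)$ | $\begin{bmatrix}v_a&v_j\\v_j&v_b\end{bmatrix}\succeq0$ |
| $h_j=h_a-\gamma$ | $G(v_a,\xi)\succeq0,\quad z^+(v_a,\xi)-v_j\ge0$ |
| $h_j=h_a+\gamma$ | $G(v_j,\xi)\succeq0,\quad v_a+z^-(v_j,\xi)\ge0$ |
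| $h_N$ | $v_N-\sigma\ge0$ |

Let $\mathcal A^+$ and $\mathcal A^-$ be 16 times the block diagonal matrix of the left-hand sides, with the sign in the second row chosen accordingly. For the gadgets above, the two pencils differ in one coefficient. If all gadgets come from Lemma 3, the coefficients are integers of absolute value at most 48.

**Lemma 4** *Let $n$ be the order of $\mathcal A^\pm$, let $\mu$ be the number of max gates, and put $K=2^{\mu+5}n^2$.*

1. *Let $y=4^{-\ell}\in[\delta_0,1]$, and suppose that the scheme is admissible at $\ell$. Then both pencils satisfy*
$$u/32\le\varphi(y)\le Ku,\qquad\text{where } u=2^{h_N(\ell)}\sqrt y .$$
*For $\mathcal A^+$, the lower bound does not require $y\ge\delta_0$.*
2. *Problem (F) is strongly infeasible for $\mathcal A^-$. It is strongly feasible for $\mathcal A^+$ if $\ell+h_N(\ell)\to\infty$ as $\ell\to\infty$.*

**Proof:** Put $u_j=2^{h_j(\ell)-\ell}$. Then $u_1=1$, $u_2=y$ and $u_N=u$. Admissibility means that $y\le u_j\le1$ for all $j$.

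For the lower bound, set $v_j=u_j$ and $\sigma=u$. In each gadget take $\xi=w\xi^*$, where $w$ is its first argument. All left-hand sides in the table then lie between $0$ and $2I$, with one exception. The exception is $\pm\delta_0\sigma-y$, which lies in $[-2y,1]$ if $y\ge\delta_0$ or if the sign is $+$. Dividing all variables by 32 gives $\varphi(y)\ge u/32$.

For the upper bound, suppose that $0\le\sigma\le1$ and that all left-hand sides lie between $-yI$ and $I$. Then $v_1\le u_1$, and (G1) gives $v_2\le(6n+2)u_2$. Assume that $v_a\le\rho u_a$ for all $a<j$.

- A max gate gives $v_j\le v_a+v_b+y\le(2\rho+1)u_j$.
- A min gate gives $v_j\le(\rho+1)u_j$.
- An average gives $v_j\le\sqrt{(v_a+y)(v_b+y)}\le(\rho+1)u_j$.
- By (G1), a shift gives $v_j\le2^{-\gamma}v_a+(6n+1)y$ or $2^{-\gamma}v_j\le v_a+(6n+1)y$. In both cases $v_j\le(\rho+6n+1)u_j$.

By induction, $v_N\le2^\mu\,8nN\,u$. Since $N\le n$, we obtain $\sigma\le v_N+y\le Ku$. This proves part 1.

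For part 2, let $\sigma=1$. If all left-hand sides for $\mathcal A^-$ are $\succeq-tI$, then

$$-t\le v_2\le-\delta_0+(6n+1)t.$$

This is impossible for small $t>0$.

Now consider $\mathcal A^+$. By (G2) and (G3), each gadget has a point $\xi$ near $\xi^*$ with $G(1,\xi)\succ0$, $z^+(1,\xi)>\delta/2$ and $z^-(1,\xi)>-2\delta$. Use this point, multiplied by the first argument of the gadget, and set

$$v_j=4^{-j}\delta_0\,2^{\ell+h_j(\ell)}.$$

Then $v_2=\delta_0/16$. Each later $v_j$ is positive and at most one quarter of the corresponding maximum, minimum, geometric mean or multiple $2^{\pm\gamma}v_a$ of its inputs. So all constraints except the last hold strictly. The last holds strictly when $\ell$ is large. □

**Example 1** Take the scheme $\ell,\,-\ell,\,0$. Apart from signs, its constraints say that $v_1v_2\ge1$ and $v_2\le\pm\delta_0$. These are two small perturbations of a weakly infeasible system. By Lemmas 2 and 4, both $\tau$ and $\kappa$ stay near $\sqrt y$ until $y$ falls below $\delta_0$.

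## 4 Weakly Centered Trajectories

### 4.1 Universality

Boolean circuits below consist of NOT gates and of AND and OR gates with two inputs. Given integers $k,p\ge1$, put

$$W=2^p,\qquad\Lambda=4^kW.$$

Cut $[4\Lambda,8\Lambda]$ into $2^k$ equal intervals. Their middle halves, from left to right, are the *windows* $J_0,\dots,J_{2^k-1}$.

**Theorem 1 (Universality)** *There is an absolute constant $C$ with the following property. Let $f:\{0,\dots,2^k-1\}\to\{0,1\}$ be computed from the binary digits of its argument by a circuit with $s$ gates. In time polynomial in $k+s+p$ one can construct pencils $\mathcal A^+$ and $\mathcal A^-$ of order $n\le C(k+s+p)$. They have blocks of order at most two and integer coefficients of absolute value at most 48. Problem (F) is strongly feasible for $\mathcal A^+$ and strongly infeasible for $\mathcal A^-$.*

*Suppose that*

$$W\ge C\big(n+\log(\Gamma/\omega)\big).\tag{13}$$

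*Then the following statements hold.*

1. *For either pencil, every weakly centered point of the embedding of (F) with $\log(1/y)\in J_j$ satisfies*
$$\kappa/\tau\le2^{-W}\ \text{ if }f(j)=1,\qquad\kappa/\tau\ge2^W\ \text{ if }f(j)=0.$$
2. *For either pencil, every weakly centered point of the embedding of (O) with $\log(1/y)\in J_j$ satisfies*
$$\max(y,\kappa)\le2^{-W}\tau,\qquad|\sigma/\tau-f(j)|\le2^{-W}.$$
3. *If $f\equiv1$, then every weakly centered point of the embedding of (F) for $\mathcal A^+$ satisfies $\kappa/\tau\le2^{W/2}$.*

*The same conclusions hold for diagonal pencils, that is, for linear programs, if the nonzero coefficients are instead allowed to be of the form $\pm2^e$ with integer $|e|\le8\Lambda$.*

**Proof:** We construct a scheme that extracts the digits of $j$ from $\ell=\frac12\log(1/y)$ and then evaluates the circuit.

*The digits.* Define

$$g_1=\ell-3\Lambda,\qquad g_{i+1}=|g_i|-2^{-i}\Lambda\quad(1\le i<k).$$

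Label the dyadic subintervals of $[2\Lambda,4\Lambda]$ by binary digits $\beta_1,\beta_2,\dots$, and put $\beta_0=1$. On the interval labelled $\beta_1\dots\beta_{i-1}$, the function $g_i$ is affine and vanishes at the midpoint. Its slope is $+1$ if $\beta_{i-1}=1$ and $-1$ otherwise. This follows by induction, because $|g_i|$ is the distance to that midpoint.

Consequently, in the interior of the interval labelled by the digits $\beta_1\dots\beta_k$ of $j$,

$$g_i>0\iff\beta_i=\beta_{i-1}.$$

So $f(j)$ can be computed from the signs of $g_1,\dots,g_k$ by a circuit with $s+O(k)$ gates. Moreover, $|g_i|\ge2^{-k-1}\Lambda$ whenever $2\ell\in J_j$.

*The scheme.* Seven shifts by $\Lambda$ produce $\ell-i\Lambda$ for $1\le i\le4$ and $i\Lambda-\ell$ for $1\le i\le3$. Averages produce the constants $0$ and $\pm\Lambda$, and then $\pm2^{-i}\Lambda$ for $i\le2k$.

The rescaled functions $\hat g_i=2^{1-i}g_i$ and their negatives are obtained from

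$$\hat g_{i+1}=\tfrac12\big(\max(\hat g_i,-\hat g_i)-2^{1-2i}\Lambda\big),\qquad-\hat g_{i+1}=\tfrac12\big(\min(\hat g_i,-\hat g_i)+2^{1-2i}\Lambda\big).$$

On every window, $|\hat g_i|\ge W$.

Represent a truth value by a pair $(h,-h)$, with $h>0$ meaning true. Negation exchanges the two members of the pair. The conjunction of $(h,-h)$ and $(h',-h')$ is $(\min(h,h'),\max(-h,-h'))$, and disjunction is analogous. Applying the circuit to the pairs $(\hat g_i,-\hat g_i)$ gives a function $h$ whose value at each $\ell$ is one of the $\pm\hat g_i(\ell)$. We finish the scheme with

$$h_N=\max\big(\max(h,\ \ell-4\Lambda),\ 2\Lambda-\ell\big).$$

Both added terms are at most $-W$ on the windows. Hence, for $2\ell\in J_j$,

$$h_N\ge W\ \text{ if }f(j)=1,\qquad h_N\le-W\ \text{ if }f(j)=0.\tag{14}$$

The scheme has $O(k+s)$ gates. It is admissible for all $\ell\ge2\Lambda$, because $|\ell-i\Lambda|\le\ell$ for $i\le4$ and $|g_{i+1}|\le\max(|g_i|,\Lambda)$.

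*The pencils.* Realize the scheme with the gadgets of Lemma 3(1). Take $q=2k+p-2$ for the seven shifts, and $q+3$ for $\delta_0=2^{-8\Lambda}$. The order is $O(k+s+p)$. Since $h_N\ge\ell-4\Lambda$, Lemma 4(2) gives the stated status.

On every window, Lemma 4(1) allows us to apply Lemma 2 with $h=h_N(\ell)$ and $\log H=O(n+\log(\Gamma/\omega))$. For $C$ large enough, (13) implies $H\le2^{W/2}$. Statements 1 and 2 now follow from (8), (9), (14) and $\sqrt y\le2^{-2\Lambda}$.

*Statement 3.* Let $f\equiv1$. We claim that $\varphi(y)\ge\sqrt y/32$ for all $y\in(0,1]$.

For $\ell\ge2\Lambda$ we have $h_N\ge0$, so the claim follows from Lemma 4(1). For $\ell<2\Lambda$, give the variables of the functions $-\ell$, $\Lambda-\ell$, $2\Lambda-\ell$ and $h_N$ the values

$$2^{-2\Lambda}\sqrt y,\qquad2^{-\Lambda}\sqrt y,\qquad\sqrt y,\qquad\sqrt y .$$

Set the other $v_j$ to zero, put $\sigma=\sqrt y$, and take $\xi=w\xi^*$ in each gadget. Since $2^{-2\Lambda}\sqrt y\le y$, all left-hand sides in the table lie between $-yI$ and $2I$. This proves the claim. Lemma 1 now gives

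$$\frac\kappa\tau\le\frac{\kappa^2}{\omega y}\le\frac{(32B)^2}\omega\le H\le2^{W/2}.$$

*Linear programs.* Omit the averages, and compute $\pm g_{i+1}$ directly from $\pm|g_i|$ by shifts. Use trivial gadgets throughout. The pencils are then diagonal, and (14) and the rest of the argument are unchanged. □

In statement 2, every window supplies a primal-dual pair with negligible constraint violations and negligible gap. Nevertheless the objective values follow $f$, regardless of whether the true optimal value is 0 or 1.

**Corollary 1** *For all large $k$ there are a strongly feasible and a strongly infeasible problem (F) of order $O(k)$, with blocks of order at most two and bounded integer data, that have the following property when $\log(\Gamma/\omega)\le2^{k/2}$. There is a value $\bar y$ at which every weakly centered point indicates the wrong status, by a factor of at least $2^{2^k}$. A trajectory whose steps have at most $T$ alternations needs at least $(2^k-1)/(T+1)$ steps to reach $\bar y$.*

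*The same holds for linear programs of order $O(k)$ with coefficients of $2^{O(k)}$ bits.*

**Proof:** Apply Theorem 1 with $f(j)=j\bmod2$ and $p=k$. Condition (13) holds for large $k$. For either problem, one of the last two windows indicates the wrong status; choose $\log(1/\bar y)$ in that window.

By the time it reaches $\bar y$, a trajectory has entered at least $2^k-1$ consecutive windows. The signs of $\tau-\kappa$ at the first entry points alternate, and one step contains at most $T+1$ of these points. □

**Corollary 2** *Given a strongly feasible problem (F) with blocks of order at most two and bounded integer data, and an integer $W$ in unary, it is NP-hard to distinguish the following cases for the central path from the standard start:*

- *$\kappa/\tau\ge2^W$ for some $y\in(0,1]$;*
- *$\kappa/\tau\le2^{W/2}$ for all $y\in(0,1]$.*

**Proof:** Given an instance of circuit satisfiability, let $f$ be the negation of the circuit. Here $\Gamma=\omega=1$, so (13) can be met with $W=O(k+s)$. By statements 1 and 3 of Theorem 1, the pencil $\mathcal A^+$ is in the first case if the circuit is satisfiable, and in the second case otherwise. □

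### 4.2 Iteration complexity

We begin with an upper bound, which follows from a standard fact of real algebraic geometry, see Basu and Roy [5]. Consider $O(d)$ quadratic equations in $O(d)$ real unknowns, with integer coefficients of absolute value at most $2M$. If they have a solution, then they have one of norm at most $(2M)^{2^{O(d)}}$.

**Theorem 2** *Let (F) have integer coefficients of absolute value at most $M\ge1$, and let $d\le n^2$ be the sum of the squares of its block orders. There is a number $\rho\ge1$ with $\log\rho\le2^{O(d)}\log(2M)$ such that, for $0<\epsilon\le1$, every weakly centered point with $y\le\omega\epsilon/(B\rho)^2$ satisfies*

- *$\kappa\le\epsilon\tau$, if (F) is feasible;*
- *$\tau\le\epsilon\kappa$, if (F) is strongly infeasible.*

*From the standard start with $\omega=1/4$, such a point is reached by a trajectory of $2^{O(d)}\log(2M)+\log(1/\epsilon)$ line searches.*

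**Proof:** We may discard linearly dependent matrices among $A_1,\dots,A_m$, so that $m\le d$.

If (F) is feasible, apply the fact above to $\mathcal A(1,x)=UU^{\mathrm T}$ with $U$ block diagonal. It gives a solution with $\|\mathcal A(1,x)\|_2\le\rho$. Then $\varphi\ge1/\rho$, and Lemma 1 yields

$$\frac\kappa\tau\le\frac{\kappa^2}{\omega y}\le\frac{(B\rho)^2y}\omega .$$

If (F) is strongly infeasible, the matrix in (5) can be taken block diagonal. Writing it as $\bar S=UU^{\mathrm T}$, we obtain a certificate with $\operatorname{tr}\bar S\le\rho$. If $\mathcal A(\sigma,x)\succeq-yI$, then $-\sigma=\mathcal A(\sigma,x)\bullet\bar S\ge-\rho y$. Hence $\varphi(y)\le\rho y$, and Lemma 1 yields

$$\frac\tau\kappa\le\frac{\tau^2}{\omega y}\le\frac{(B\rho)^2y}\omega .$$

Finally, consider the chord between the central points at $y_1$ and $y_1/2$. At parameter $t\in[0,1]$ it satisfies

$$\tau\kappa\ge\big((1-t)^2+t^2\big)\,y_1/2\ge y/4.$$

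So each halving of $y$ takes one weakly centered line search. □

The short-step method of Nesterov and Todd [12] needs $O(\sqrt n)$ iterations per halving. It therefore also reaches such a point after $2^{O(d)}\log(2M)+O(\sqrt n\log(1/\epsilon))$ iterations.

For blocks of order at most two we have $d\le2n$, and Corollary 1 gives a matching lower bound. The next theorem treats general blocks.

**Theorem 3** *For every $k\ge2$ there is a strongly feasible problem (F) of order $n=9k+4$, with integer coefficients of absolute value at most 48, that has the following property. Put $H=(32n^2B)^2/\omega$. Reaching a point with $\kappa<\tau/H$ from the initial point takes at least*

$$\frac{2^{k(k-13)/2}}{\log(2H)}$$

*steps, in each of the following settings.*

1. *The method follows a trajectory whose steps have degree less than $2^k$.*
2. *Only the iterates are required to be weakly centered. Each update has the form $(\tau,\kappa)+\alpha(\Delta\tau,\Delta\kappa)$, with $0\le\alpha\le1$ and $\kappa\Delta\tau+\tau\Delta\kappa=\gamma-\tau\kappa$ for some target $\gamma\ge0$.*

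**Proof:** Put $Q=2^k$. Start from $h_1$ and take the average with $h_2$ a total of $k$ times. This gives a scheme with

$$h_N=-\ell+2\ell/Q\le0,$$

which is admissible for all $\ell\ge0$. Let $\mathcal A^+$ be its realization, with the gadget of Lemma 3(2) as the $\delta_0$-gadget. Its order is $9k+4$, and

$$\log(1/\delta_0)\ge2^{k(k-1)/2}.\tag{15}$$

By Lemma 4, the problem is strongly feasible, and Lemma 2 applies for $\delta_0\le y\le1$ with $K=32n^2$ and $u=y^{1-1/Q}$. Every weakly centered point in this range therefore satisfies

$$\kappa\ge\tau/H,\qquad\kappa=\eta\,y^{1/Q}\quad\text{for some }\eta\in[H^{-1},H].\tag{16}$$

In particular, the method must reach a point with $y<\delta_0$.

*Setting 1.* Along a given step, a relation $\sum c_{ij}y^i\kappa^j=0$ holds, with $0\le i,j<Q$ and coefficients not all zero. At a point of the step with $y\ge\delta_0$, (16) turns it into

$$\sum c_{ij}\,\eta^j\,y^{\,i+j/Q}=0 .$$

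There are at most $Q^2$ nonzero terms, and their exponents $i+j/Q$ differ pairwise by at least $1/Q$. Since the sum vanishes, the two largest terms in absolute value are within a factor $Q^2$ of each other.

For a fixed pair of terms, this confines $\log y$ to an interval of length at most

$$2Q\,(2k+Q\log H)\le2Q^2\log(2H).$$

There are at most $Q^4/2$ pairs. Hence the values of $\log y\in[\log\delta_0,0]$ attained on one step are covered by intervals of total length at most $Q^6\log(2H)$. The trajectory attains all values in $[\log\delta_0,0]$, so the bound follows from (15).

*Setting 2.* Mark the next iterate by a prime. The update satisfies

$$\frac{\tau'}\tau+\frac{\kappa'}\kappa=2+\alpha\Big(\frac\gamma{\tau\kappa}-1\Big)\ge1 .$$

Let $y\ge\delta_0$, and suppose that $\hat y:=\max(y',\delta_0)\le y$. Lemmas 1 and 4 and the monotonicity of $\varphi$ give

$$\tau'\le BK\,\hat y^{\,1-1/Q},\qquad\kappa'\le BK\,\hat y^{\,1/Q}.$$

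The same bounds at the current point, together with weak centrality, give

$$\tau\ge\frac{\omega\,y^{1-1/Q}}{BK},\qquad\kappa\ge\frac{\omega\,y^{1/Q}}{BK}.$$

Therefore $1\le2H(\hat y/y)^{1/Q}$. Each iteration thus decreases $\log\max(y,\delta_0)$ by at most $Q\log(2H)$, and the bound again follows from (15). □

**Corollary 3** *Use the standard start and $\omega=1/4$. Consider the feasible problems (F) of order at most $n$ with integer coefficients of absolute value at most 48. In the worst case over these problems, the least number of line searches in a trajectory that reaches $\kappa\le n^{-7}\tau$ is $2^{\Theta(n^2)}$. The same holds if all steps of degree less than $2^{\lfloor(n-4)/9\rfloor}$ are allowed.*

**Proof:** The upper bound is Theorem 2. For the lower bound, apply Theorem 3 with $k=\lfloor(n-4)/9\rfloor$. Here $H=O(n^6)$, so $n^{-7}<1/H$ for large $n$. □

The table collects the worst-case number of steps before the indicator becomes permanently correct. It refers to feasible or strongly infeasible problems (F) with integer data bounded by 48, the standard start and $\omega=1/4$.

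| blocks | steps allowed | lower bound | upper bound |
|---|---|---|---|
| order at most two | polynomially many alternations | $2^{\Omega(n)}$ | $2^{O(n)}$ |
| arbitrary | degree less than $2^{\lfloor(n-4)/9\rfloor}$ | $2^{\Omega(n^2)}$ | $2^{O(n^2)}$ |
| arbitrary | polynomially many alternations | $2^{\Omega(n)}$ | $2^{O(n^2)}$ |

## 5 Concluding Remarks

All the problems used in Section 4 belong to the two classes that the limit theorem of [9] identifies correctly: they either have a complementary solution or are strongly infeasible. Theorem 1 shows that, even in these classes, exponentially many consistent answers at increasing precision need not agree with the final answer.

Two questions remain open. The first is the gap in the last row of the table. The problem in Theorem 3 follows a single power law over a very long range, so our argument does not exclude a short trajectory made of steps with arbitrary real exponents. We do not know whether the verdict can change $2^{\Omega(n^2)}$ times.

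The second question concerns methods outside our model. These include potential reduction methods whose iterates lose weak centrality by more than the stated margins, and methods that reformulate the problem during the run. Our results show that a polynomial iteration bound for exact semidefinite feasibility through the test on $\kappa/\tau$ would require leaving the model in some such way.
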